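# Selectivities of Range Queries are Certifiable: Sharp Exponents for Boxes, Halfspaces and Balls

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A model trained on past queries predicts the selectivity of a typical new query well, but it promises nothing about the query at hand. This paper asks how much the past queries *prove*. The exact selectivities of $n$ training queries confine the selectivity of a new query to an interval, obtained by ranging over all data distributions that agree with them. We determine how fast this interval shrinks in every fixed dimension $d\ge2$, for arbitrary data and for random queries whose density is bounded above and below. Expected width $\epsilon$ requires, and is achieved by, $\epsilon^{-p+o(1)}$ training queries. Here $p=1$ for orthogonal range queries, $p=d$ for linear inequality queries, and $p=d+1-\frac1{d+1}$ for distance-based queries. In the plane, the widths are $n^{-1}$, $n^{-1/2}$ and $n^{-3/8}$, up to factors $n^{o(1)}$.

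## 1 INTRODUCTION

In this paper, we study what query feedback implies with certainty. The selectivity of a query is the fraction of tuples that it selects. Hu, Liu, Xiu, Agarwal, Panigrahi, Roy and Yang [12] proved that selectivity functions are learnable when the queries have finite VC-dimension. Their learner fits a data distribution to the training queries and reads its predictions from that distribution.

Many distributions fit the same training queries. Learnability says that *each* of them is accurate on *most* new queries. It does not say that on *most* new queries *all* of them are accurate, because different distributions may fail on different queries. An optimizer needs the second statement if it is to rely on a bound. A data owner needs it to know what the released counts disclose. We call this property *certifiability*.

The obvious certificate is containment: if $R'\subseteq R\subseteq R''$ for two training queries $R',R''$, their selectivities enclose that of $R$. For queries with $k$ parameters this gives width about $n^{-1/k}$, where $k=2d$ for boxes, $k=d$ for halfspaces and $k=d+1$ for balls. A certificate may also add and subtract many training queries. The best such bound has long been computable by linear programming [11, 14], but we know of no analysis of its width on a random workload.

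**Our Contributions.** We find the optimal exponent for each of the three query classes highlighted in [12].

- **Orthogonal Range Queries.** The width is $n^{-1+o(1)}$. Adding and subtracting queries removes the dimension from the exponent.
- **Linear Inequality Queries.** The width is $n^{-1/d+o(1)}$. No certificate improves on containment by a power of $n$.
- **Distance-based Queries.** The width is $n^{-\frac{d+1}{d(d+2)}+o(1)}$. This lies strictly between the containment rate and the halfspace rate.

The last result is the main technical contribution. Its upper bound builds certificates from chains of nearly tangent balls. Its lower bound moves mass across the boundary of the new query and then hides the change from all training queries at once.

**Roadmap.** Section 2 defines certifiability, states the main theorem, discusses its implications and proves it. Section 3 describes how to compute the interval. Section 4 reviews earlier work, and Section 5 lists open problems. The paper is theoretical and reports no experiments.

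## 2 CERTIFIABILITY OF QUERY SELECTIVITY

Fix $d\ge2$ and let $X=[0,1]^d$. A *data distribution* is any Borel probability measure $D$ on $X$. The selectivity of a range $R$ is $s_D(R)=D(R)$.

### 2.1 The Certification Framework

**Width.** Let $R_1,\dots,R_n$ be training ranges drawn independently from a *workload* $Q$. A data distribution $D'$ is *consistent* if $s_{D'}(R_i)=s_D(R_i)$ for all $i$. Define

$$\mathrm{wid}(R)=\sup_{D'\text{ consistent}}s_{D'}(R)-\inf_{D'\text{ consistent}}s_{D'}(R).$$

This is the length of the shortest interval that the training sample guarantees for $s_D(R)$. For an independent test range $R_0\sim Q$, set

$$W_n(Q)=\sup_D\ \mathbb E\,[\mathrm{wid}(R_0)].$$

**Regular workloads.** Fix constants $\kappa>0$ and $0<r_-<r_+$. Each query class has a compact parameter domain $\Pi$:

- closed boxes contained in $[-\kappa,1+\kappa]^d$, given by their $2d$ endpoints;
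- halfspaces $\{z:\theta\cdot z\ge b\}$ with $\theta\in\mathbb S^{d-1}$ and $|b|\le2\sqrt d$;
- balls $B(x,r)$ with $x\in[-r_+,1+r_+]^d$ and $r\in[r_-,r_+]$.

A workload is *regular* if its density on $\Pi$ lies between two positive constants.

**Theorem 2.1.** *Let $d\ge2$, let $Q$ be regular, and put $\alpha=\frac{d+1}{d(d+2)}$.*

1. *For boxes, $\ \Omega(n^{-1})\le W_n(Q)\le n^{-1}\exp\big(O(\sqrt{\log n\log\log n})\big)$.*
2. *For halfspaces, $\ n^{-1/d-o(1)}\le W_n(Q)\le O(n^{-1/d})$.*
3. *For balls, $\ n^{-\alpha-o(1)}\le W_n(Q)\le n^{-\alpha}\log^{O(1)}n$.*

*The lower bounds in (2) and (3) hold already when $D$ is uniform.*

**Remark.** Some assumption on the workload is necessary. Each class contains $2n$ ranges such that each has a point of $X$ lying in no other, while some point of $X$ lies in none. Let $Q$ be uniform on these ranges and let $D$ be the unit mass at the last point. Every unseen range then has width $1$, so $W_n(Q)\ge1/2$.

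### 2.2 Implications of Theorem 2.1

**Training size.** The table gives the number of queries needed for expected width $\epsilon$, up to factors $\epsilon^{o(1)}$.

| Query class | Containment argument | Optimal |
|---|---|---|
| Orthogonal range | $\epsilon^{-2d}$ | $\epsilon^{-1}$ |
| Linear inequality | $\epsilon^{-d}$ | $\epsilon^{-d}$ |
| Distance-based | $\epsilon^{-(d+1)}$ | $\epsilon^{-(d+1)+1/(d+1)}$ |

Boxes have the largest VC-dimension of the three classes, yet they are the easiest to certify. Halfspaces and balls have the same VC-dimension, yet their exponents differ.

**Certifying versus learning.** Selectivity functions are mixtures of the functions $R\mapsto\mathbf 1[z\in R]$, which form a VC class in all three cases. Standard Rademacher bounds [3] therefore give every consistent distribution a mean absolute error of $O(n^{-1/2})$. So certifying is polynomially harder than learning for balls in every dimension $d\ge2$, and for halfspaces when $d\ge3$.

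**Shifted test workloads.** The proofs of the upper bounds use only that $R_0$ has bounded density on $\Pi$. The test workload need not equal $Q$.

**Conventions for the proofs.** We write $A\lesssim B$ for $A=O(B)$, and $A\lessapprox B$ for $A\le B\log^{O(1)}n$. Constants may depend on $d$, $\Pi$, $Q$ and a fixed small $\eta>0$, but never on $D$. *With high probability* (w.h.p.) means with probability $1-O(n^{-C})$ for any prescribed $C$. A regular workload is a mixture in which the uniform distribution has constant weight. In the upper bounds we may therefore assume that we have $\Omega(n)$ independent uniform training ranges.

### 2.3 Proof for Orthogonal Range Queries

For the lower bound, let $D$ be the unit mass at the center $o$ of $X$, and let $o'$ be at distance $c/n$ from $o$. With probability $\Omega(1/n)$, the test box separates $o$ from $o'$ and no training box does. The width is then $1$.

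For the upper bound, rescale and rename $\kappa$ so that the boxes lie in $U=[0,1)^d$ and $X=[\kappa,1-\kappa]^d$. For a consistent $D'$, put $\mu=D'-D$ and $G(x)=\mu([0,x])$. A box with lower corner in $[0,\kappa)^d$ and upper corner $x$ has $\mu$-measure $G(x)$. Also, $G$ vanishes outside $[\kappa,1)^d$. So we may assume that every such $G$ vanishes at the same $\Omega(n)$ independent uniform points $x_i\in U$.

If $F(x)=\nu([0,x])$ for a signed measure $\nu$, write $\|F\|_{\rm var}=|\nu|(U)$. Note that $\|F\|_\infty\le\|F\|_{\rm var}$.

**Lemma 2.2.** *Fix a function $\sigma\ge0$ and a number $A>0$. W.h.p., every $F$ with $\|F\|_{\rm var}\le A$ and $|F(x_i)|\le\sigma(x_i)$ for all $i$ satisfies $\int_U(|F|-\sigma)_+\lessapprox A/n$.*

*Proof.* Take $A=1$ and a dyadic $u\in[1/n,1]$. Use a grid of side $2^{-K}\asymp n^{-2}$. Let $E$ be the union of the grid slabs, in all $d$ directions, of $|\nu|$-mass above $u$. There are at most $d/u$ of them, so $\mathrm{Vol}(E)\lesssim1/n$.

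For $x\notin E$, rounding $x$ down to the grid expresses $F(x)$, up to error $du$, as the sum of the masses of at most $K^d$ dyadic boxes. Round the mass of every dyadic box toward zero to a multiple of $u/K^d$. At most $(K+1)^{2d}/u$ masses stay nonzero. We obtain a function $\tilde F$ with $|F-\tilde F|\le(d+1)u$ off $E$. The pair $(\tilde F,E)$ belongs to a fixed family whose size has logarithm $\lessapprox1/u$.

The set $\{|\tilde F|>\sigma+(d+1)u\}\setminus E$ contains no $x_i$. By a union bound over the family, its volume is $\lessapprox1/(un)$. Hence $\{|F|>\sigma+2(d+1)u\}$ also has volume $\lessapprox1/(un)$. Multiply by $u$ and sum over dyadic $u$. □

Let $v=2^{-L}$ with $L\ge d$. A *cell* is a dyadic box, of any shape, with volume in $[v,2^dv]$. Write $3B$ for the threefold dilate of a cell $B$, intersected with $U$. Each point lies in $O(L^{d-1})$ of these dilates.

**Lemma 2.3.** *We can write $G=\sum_BG_B$ over the cells, where $G_B$ vanishes outside $B$ and*
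$$\|G_B\|_{\rm var}\le C\Big(D(3B)+\frac1v\int_{3B}|G|\Big).$$

*Proof.* Let $E_j$ average a function of one variable over dyadic intervals of length $2^{-j}$. Put $H_0=E_0$ and $H_j=E_j-E_{j-1}$. Telescoping one coordinate at a time gives

$$I=\sum_{|\mathbf j|\le L}\bigotimes_{i}H_{j_i}+\sum_{k=1}^d\ \sum_{j_1+\dots+j_k=L}H_{j_1}\otimes\cdots\otimes H_{j_{k-1}}\otimes(I-E_{j_k})\otimes I\otimes\cdots\otimes I .$$

By Smolyak's combination identity ([19]; see [8, Lemma 3.1]), the first sum equals
$$\sum_{q=0}^{d-1}(-1)^q\binom{d-1}q\sum_{|\mathbf j|=L-q}\bigotimes_iE_{j_i}.$$
Applied to $G$, it gives each cell $B$ a bounded multiple of $\mathbf 1_B$ times the average of $G$ over $B$.

For the second sum, write $G(x)=\int\prod_ih_{z_i}(x_i)\,d\mu(z)$ with $h_t=\mathbf 1_{[t,1)}$. The functions $(I-E_j)h_t$ and $H_jh_t$ are bounded step functions with $O(1)$ jumps. They vanish outside the dyadic interval containing $t$ of level $j$ and $\max(j-1,0)$, respectively. Grouping the points $z$ by cell, we get for each $B$ a function supported on $B$ of norm $O(|\mu|(B))$.

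It remains to bound $|\mu|(B)\le D(B)+D'(B)$. Enlarge $B\cap X$ to a random box $R\subseteq3B$ by moving each face outward, independently and uniformly, by up to $\kappa$ times the corresponding side of $B$. Since $D'$ is nonnegative,
$$D'(B)\le D'(R)\le D(3B)+\sum_{\text{corners }y\text{ of }R}|G(y)|$$
almost surely. Each corner has density $O(1/v)$. Take expectations. □

We now alternate the two lemmas. Define $\sigma_0=0$ and
$$\sigma_{j+1}(x)=2C\sum_{B\ni x}\Big(D(3B)+\frac1v\int_{3B}\sigma_j\Big).$$
These functions do not depend on the sample, and $\|\sigma_{j+1}\|_1\lesssim L^{d-1}(v+\|\sigma_j\|_1)$.

Suppose that $\int(|G|-\sigma_j)_+\le A_j$ for all consistent $D'$. This holds for $j=0$ with $A_0=1$. Use $|G|\le\sigma_j+(|G|-\sigma_j)_+$ in Lemma 2.3, and split each $G_B$ in proportion to the two resulting terms. We get
$$G=G^\flat+G^\sharp,\qquad|G^\flat|\le\sigma_{j+1}/2,\qquad\|G^\sharp\|_{\rm var}\lessapprox A_j/v.\tag{1}$$
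At each $x_i$ we have $|G^\sharp|=|G^\flat|\le\sigma_{j+1}/2$. Lemma 2.2 then gives the hypothesis for $j+1$, w.h.p., with a deterministic $A_{j+1}\lessapprox A_j/(nv)$.

Choose $nv\asymp\exp(\sqrt{\log n\log\log n})$. After $t=O(\sqrt{\log n/\log\log n})$ rounds, $A_t\le n^{-3}$. By (1), $|G|\le\sigma_{t+1}+1/n$ everywhere, for all consistent $D'$ at once. Moreover,
$$\|\sigma_{t+1}\|_1\le v(\log n)^{O(t)}=n^{-1}\exp\big(O(\sqrt{\log n\log\log n})\big).$$
The function $\sigma_{t+1}$ is locally constant almost everywhere. So, for almost every box $R$, inclusion–exclusion bounds $\mathrm{wid}(R)$ by twice the sum of $\sigma_{t+1}+1/n$ over its corners. The corners of $R_0$ have bounded density, and part (1) follows.

### 2.4 Proof for Linear Inequality Queries

The upper bound uses containment. Let $R_0=(\theta,b)$ with $|b|\le\sqrt d$; otherwise the width is zero. For $t\le1/2$, consider a halfspace $(\theta',b')$ with $|\theta'-\theta|\le t/\sqrt d$ and $b'\in[b-2t,b-t]$. Within $X$, it contains $R_0$ and is contained in $\{\theta\cdot z\ge b-3t\}$. The sample contains such a halfspace, and an analogous inner one, except with probability $2e^{-cnt^d}$. The width is then at most $D\{|\theta\cdot z-b|\le3t\}$, whose mean over $R_0$ is $O(t)$. Summing over dyadic $t\ge n^{-1/d}$ gives $W_n(Q)\lesssim n^{-1/d}$.

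Both remaining lower bounds use the next observation.

**Lemma 2.4.** *Let $D$ be uniform. Suppose $f$ is supported in $X$, $\int f=0$, $\int_{R_0}f=1$, and $\int_{R_i}f=0$ for $1\le i\le n$. Then $\mathrm{wid}(R_0)\ge1/\|f\|_\infty$.*

*Proof.* The density $1+f/\|f\|_\infty$ is consistent. □

We also need a crude correction. Suppose a point of $\partial R_k$ is at distance more than $s$ from the boundaries of all other ranges. Near that point, place smooth bumps of mass $+1$ inside $R_k$ and $-1$ outside. This *dipole* has integral $0$, integral $1$ over $R_k$, and integral $0$ over every other range. It is $O(s^{-d})$, and its gradient is $O(s^{-d-1})$.

With constant probability, $\partial R_0$ contains a point $o\in[1/4,3/4]^d$. Take orthonormal coordinates $(y,s)$ centered at $o$ with $R_0=\{s\ge0\}$. Put $w=n^{-1/d-2\eta}$, $m=\lceil(5d+1)/\eta\rceil$, and
$$\phi(y,s)=w^{-1}\chi(y)\,\Psi^{(m+1)}(s/w).$$
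Here $\chi$ is smooth with integral $1$ and support in $|y|\le1/16$, and $\Psi\in C_c^\infty(-1,1)$ has $\Psi^{(m)}(0)=-1$. Then $\int\phi=0$ and $\int_{R_0}\phi=1$.

The integral of $\phi$ over a halfspace bounded by $s=a\cdot y+b$ is $\pm\int\chi(y)\Psi^{(m)}((a\cdot y+b)/w)\,dy$. It vanishes if $|b|>|a|+w$, and it is $O((w/|a|)^m)$ by integration by parts. With probability $1-O(n(n^\eta w)^d)=1-o(1)$, all training halfspaces have $|a|+|b|\ge n^\eta w$. Then $|\int_{R_i}\phi|\lesssim n^{-5d-1}$ for $1\le i\le n$.

With probability $1-o(1)$, all angles between the $n+1$ hyperplanes exceed $n^{-3}$. A hyperplane that meets the support of $\phi$ cuts $B(o,1/5)$ in area $\Omega(1)$. The $n^{-5}$-neighborhood of any other hyperplane covers only $O(n^{-2})$ of this area. So each nonzero $\int_{R_i}\phi$ can be cancelled by a multiple of a dipole with $s=n^{-5}$. The corrected function is $O(1/w)$. Lemma 2.4 gives part (2), since $\eta$ is arbitrary.

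### 2.5 Upper Bound for Distance-based Queries

For $R=B(x,r)$ and $R'=B(x',r')$, write $dR'=dx'dr'$ and
$$\delta(z,R)=\mathrm{dist}(z,\partial R),\qquad\tau(R,R')=\min_\pm\big|\,|x-x'|-|r\pm r'|\,\big|.$$
Thus $\tau$ vanishes when the spheres are tangent. Integrals over balls range over $\Pi$. Let $\psi$ be a smooth radial probability density on the unit ball, and put $\psi_u(z)=u^{-d}\psi(z/u)$. Let $I_0$ and $I_1$ be the first and last thirds of $[r_-,r_+]$.

We first write a smoothed ball as a superposition of balls that are nearly tangent to it.

**Lemma 2.5.** *Let $I\in\{I_0,I_1\}$ and $0<u\le1$. Let $R$ have bounded center, and radius in $[r_-/2,2r_+]$ at distance $\Omega(1)$ from $I$. There is a function $k_u(R,\cdot)$, supported on radii in $I$ and with Lipschitz constant $O(u^{-O(1)})$, such that*
$$\int k_u(R,R')\mathbf 1_{R'}\,dR'=\psi_u*\mathbf 1_R\ \text{ on }X,\qquad|k_u(R,R')|\lesssim(u+\tau(R,R'))^{-\frac{d+1}2}.$$

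*Proof.* Let $b_r$ be the Fourier transform of $\mathbf 1_{B(0,r)}$. By the Bessel asymptotics [21, Ch. VIII], $b_r(\xi)=\mathrm{Re}\big(e^{ir|\xi|}a(r,|\xi|)\big)$ for $|\xi|\ge1$. Here $a$ is smooth in $r$ and is a symbol of order $-(d+1)/2$, with $|a|\asymp|\xi|^{-(d+1)/2}$ at infinity.

Fix a nonzero smooth $\chi\ge0$ supported in $I$, and put $\Lambda(\xi)=\int\chi(r')b_{r'}(\xi)^2dr'$. This function is positive. Its oscillating terms decay rapidly, by integration by parts in $r'$. So $1/\Lambda$ is a symbol of order $d+1$. Define
$$k_u(R,R')=\chi(r')\,\mathcal F^{-1}\big[\hat\psi(u\xi)\,b_rb_{r'}/\Lambda\big](x'-x).$$
The identity follows by taking Fourier transforms, since balls with centers outside the parameter domain miss $X$. The Lipschitz bound follows from the rapid decay of $\hat\psi$.

Frequencies $|\xi|\lesssim1$ contribute $O(1)$. At a dyadic frequency $\lambda\ge1$, the multiplier is a sum of terms $e^{it|\xi|}g(|\xi|/\lambda)$ with $|t|=|r\pm r'|\asymp1$. The function $g$ is supported in $[1/2,2]$, and all its derivatives are $O((1+u\lambda)^{-q})$ for every $q$. Pass to polar coordinates, use the Bessel asymptotics for the sphere, and integrate by parts in $|\xi|$. This gives the standard wave kernel bound
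$$\lambda^{\frac{d+1}2}(1+u\lambda)^{-q}\big(1+\lambda\big|\,|x-x'|-|t|\,\big|\big)^{-q}.$$
Sum over $\lambda$. □

**Lemma 2.6.** *For $R\in\Pi$, $z\in X$ and $1/n\le\ell\le u\le1$,*
$$\int\frac{dR'}{(u+\tau(R,R'))^{d+1}}\lesssim u^{-d},\qquad\int\frac{dR'}{(u+\tau(R,R'))^{d+1}(\ell+\delta(z,R'))}\lesssim\frac{u^{-d}\log n}{u+\delta(z,R)}.$$

*Proof.* The set $\{\tau\le s\}$ has measure $O(s)$, which gives the first bound. The second follows by summing over dyadic $s\ge u$ and $t\ge\ell$ once we show
$$\big|\{R':\tau(R,R')\le s,\ \delta(z,R')\le t\}\big|\lesssim\frac{st}{s+t+\delta(z,R)}.$$

For each center $x'$, the admissible radii have measure $O(\min(s,t))$. This suffices unless $\delta(z,R)\ge C(s+t)$. In that case translate so that $R=B(0,r)$, and write $x'=z+\varrho\theta$ with $|\theta|=1$. An admissible center satisfies $|x'|^2=(r\pm\varrho)^2+O(s+t)$, that is,
$$|z|^2-r^2+2\varrho\,(z\cdot\theta\mp r)=O(s+t).$$
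For fixed $\theta$, the left side is affine in $\varrho$, with constant term of size $\gtrsim\delta(z,R)$. If there is a bounded solution $\varrho$, the slope also has size $\gtrsim\delta(z,R)$. So the admissible centers have measure $O((s+t)/\delta(z,R))$. □

The next lemma produces a certificate that does not depend on the data. Its proof adapts the golfing scheme of Gross [10], in which each batch of samples corrects the error left by the previous batch.

**Lemma 2.7.** *There is $h=n^{-\alpha}\log^{O(1)}n$ with the following property. For each fixed $R\in\Pi$, w.h.p. there are $g^-,g^+\in\mathrm{span}\{1,\mathbf 1_{R_1},\dots,\mathbf 1_{R_n}\}$ such that, on $X$,*
$$g^-\le\mathbf 1_R\le g^+,\qquad g^+-g^-\lesssim\gamma:=\frac h{h+\delta(\cdot,R)}.$$

*Proof.* Divide the uniform training balls into $T=\lceil C\log n\rceil$ batches of size $m\asymp n/\log n$. Let $\nu_j$ give mass $\mathrm{Vol}(\Pi)/m$ to each ball of batch $j$. Define $\ell\le h$ by
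$$\ell^d=\frac{\log^3n}m,\qquad h^{d+2}=\frac{\ell\log^5n}m.$$

*Targets.* For a small constant $c$, put
$$\beta=\sum_{u=2^ih\le c,\ i\ge0}\frac hu\,\psi_u*\big(\mathbf 1_{B(x,r+2u)}-\mathbf 1_{B(x,r-2u)}\big).$$
Each convolution lies in $[0,1]$. It equals $1$ where $\delta(\cdot,R)\le u$ and vanishes where $\delta(\cdot,R)\ge3u$. Hence $\beta+h\asymp\gamma$ on $X$. Also $|\psi_h*\mathbf 1_R-\mathbf 1_R|\le2\gamma$. It therefore suffices to approximate each of the two targets $\phi=\psi_h*\mathbf 1_R\pm C'\beta$ within $\gamma$, for a large constant $C'$, and then add $\pm C'h$.

Apply Lemma 2.5 with whichever of $I_0,I_1$ is farther from $r$. It gives $\phi=\int a_0(R')\mathbf 1_{R'}dR'$ with $|a_0|\lesssim(h+\tau(R,\cdot))^{-(d+1)/2}$.

*Iteration.* Alternating between $I_0$ and $I_1$, define
$$a_{j+1}(R'')=\int a_j(R')\,k_\ell(R',R'')\,(dR'-d\nu_j),\qquad e_j=\int a_j(R')\,(\mathbf 1_{R'}-\psi_\ell*\mathbf 1_{R'})\,(dR'-d\nu_j).$$
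By Lemma 2.5 and telescoping, on $X$ we have
$$\phi=\sum_{j<T}\int a_j\mathbf 1_{R'}\,d\nu_j+\sum_{j<T}e_j+\int a_T\mathbf 1_{R'}\,dR'.\tag{2}$$
The first sum lies in the required span. To bound the rest, put
$$A_j=\|a_j\|_\infty,\qquad V_j(z)=\int\frac{a_j(R')^2}{\ell+\delta(z,R')}\,dR'.$$

The function $a_j$ is independent of batch $j$. So Bernstein's inequality gives, w.h.p.,
$$a_{j+1}(R'')^2\lesssim\frac{\log n}m\int a_j^2\,k_\ell(R',R'')^2dR'+\frac{A_j^2\log^2n}{m^2\ell^{d+1}},\tag{3}$$
$$|e_j(z)|\lesssim\sqrt{\frac{\ell V_j(z)\log n}m}+\frac{A_j\log n}m.\tag{4}$$
In (4) we used that the integrand vanishes unless $\delta(z,R')\le\ell$. A union bound gives these inequalities on polynomially fine grids. Inequality (3) extends to all $R''$ by the Lipschitz bound. Inequality (4) extends to all $z$ because, w.h.p., only $O(\log n)$ training spheres meet any grid cube.

By (3) and Lemma 2.6, for large $n$,
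$$A_{j+1}\le A_j/2,\qquad V_{j+1}(z)\le V_j(z)/2+\ell^{d-1}A_j^2.$$
We have $A_0\lesssim h^{-(d+1)/2}$, so $\ell^{d-1}A_0^2\lesssim h^{-d}$. Lemma 2.6 also bounds $V_0$. Thus, for all $j$,
$$V_j(z)\lesssim\frac{h^{-d}\log n}{h+\delta(z,R)}.$$
Substituting in (4) yields
$$\sum_{j<T}|e_j(z)|\lesssim\frac h{\sqrt{(h+\delta(z,R))\log n}}+\frac{h^{-(d+1)/2}\log n}m.$$
The first term is $o(\gamma)$. The second is $o(h)$, because $\alpha(d+3)/2<1$ for $d\ge2$. The last term of (2) is $O(2^{-T}A_0)=o(h)$. □

Integrating $g^\pm$ against any consistent distribution gives $\mathrm{wid}(R)\le\int(g^+-g^-)\,dD\lesssim\int\gamma\,dD$. For each $z$, the mean of $\gamma(z)$ over $R\sim Q$ is $O(h\log n)$. This proves the upper bound in part (3).

### 2.6 Lower Bound for Distance-based Queries

We construct the function $f$ of Lemma 2.4. It starts as a thin oscillating ring along $\partial R_0$. That ring disturbs some training balls, which we repair with further rings, and so on for a bounded number of rounds.

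With constant probability, $\partial R_0$ contains a point $o\in[1/4,3/4]^d$. Fix such an $R_0$, and let $r_0$ be its radius. Put $J=\lceil20d/\eta\rceil$ and $\|R-R'\|=|x-x'|+|r-r'|$.

**Rings.** For $0\le j\le J$, let $q_j=8^{j-J-1}\min(r_-,1/4)$. A ball is *$j$-active* if its boundary meets $B(o,q_j)$. Round $j<J$ works in the shell $Z_j=\{2q_j\le|z-o|\le7q_j\}$. These shells are disjoint. Choose a smooth $\chi_j\ge0$ supported in $Z_j$ and equal to $1$ where $3q_j\le|z-o|\le6q_j$. Then $\int_{\partial R}\chi_j\asymp1$ for every $j$-active $R$.

Fix $\Psi\in C_c^\infty(-1,1)$ with $\Psi^{(2d-1)}(0)=1$, and let $\Delta$ be the Laplacian. For a $j$-active $R=B(x,r)$ and small $w$, define
$$\phi_{R,j,w}=c\,w^{2d-1}\Delta^d\Big[\chi_j(z)\,\Psi\Big(\frac{|z-x|-r}w\Big)\Big].$$
By the divergence theorem, its integral over $R$ is $c(\int_{\partial R}\chi_j+O(w))$. Choose $c\asymp1$ to make this $1$. The ring has total integral $0$, is $O(1/w)$, and vanishes unless $z\in Z_j$ and $\delta(z,R)\le w$. If $R$ is not $j$-active, set $\phi_{R,j,w}=0$.

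Write $\Gamma_{R,j,w}(R')=\int_{R'}\phi_{R,j,w}$. This vanishes unless $R'$ is $(j+1)$-active.

**Lemma 2.8.** *The function $\Gamma=\Gamma_{R,j,w}$ satisfies:*

*(a) $\Gamma(R')^2\lesssim\min(1,w/\|R-R'\|)$.*

*(b) $\int\Gamma(B(x',r'))^2dx'\lesssim w^d$ for each $r'\in[r_-,r_+]$.*

*(c) $\int\Gamma(R')^2\,\mathbf 1[\delta(z,R')\le t]\,dR'\lesssim tw^d$ whenever $t\le q_0$ and $z\in Z_{j'}$ with $j'>j$.*

*Proof.* (a) We first show that
$$\mathrm{area}\{z\in\partial R':\delta(z,R)\le w\}\lesssim\sqrt{w/\|R-R'\|}.\tag{5}$$
We may assume that $\|R-R'\|\ge2w$ and that the set is nonempty. Then $|x-x'|\ge\|R-R'\|/4$. On $\partial R'$, the function $|z-x|^2$ agrees with an affine function of gradient $2(x'-x)$. So the set lies in a slab of thickness $O(w/\|R-R'\|)$, and (5) follows. The ring is the divergence of a bounded field supported where $\delta(\cdot,R)\le w$. The divergence theorem now gives (a).

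(b) The ring $\phi$ has Sobolev norm $\|\phi\|_{H^{-s}}^2\lesssim w^{2s-1}$ for $s=0$ and $s=2d$. By interpolation, $\|\phi\|^2_{H^{-(d+1)/2}}\lesssim w^d$. Apply Plancherel's theorem and $|b_{r'}(\xi)|\lesssim(1+|\xi|)^{-(d+1)/2}$.

(c) Let $y\in B(z,2t)$. Then $y$ is at distance $\Omega(1)$ from $B(o,q_{j+1})$. The inversion $v\mapsto(v-y)/|v-y|^2$ is thus a diffeomorphism near this ball, with uniform bounds. It pushes $\phi$ forward to a function $\tilde\phi$ of bounded support and integral $0$, with $\|\tilde\phi\|^2_{H^{-(d+1)/2}}\lesssim w^d$. It maps $B(y+r'\theta,r')$ to the halfspace $\{\zeta\cdot\theta\ge1/(2r')\}$. Plancherel's theorem in $p$ gives
$$\int_{\mathbb S^{d-1}}\!\int_{\mathbb R}\Big(\int_{\zeta\cdot\theta\ge p}\tilde\phi\Big)^2dp\,d\theta=C\int\frac{|\mathcal F\tilde\phi(\xi)|^2}{|\xi|^{d+1}}\,d\xi\lesssim w^d.$$
For $|\xi|\le1$ we used $|\mathcal F\tilde\phi(\xi)|\lesssim|\xi|\,\|\tilde\phi\|_{H^{-(d+1)/2}}$, which follows from bounded support and zero integral.

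Hence $\int\Gamma(B(x',|x'-y|))^2dx'\lesssim w^d$, where $x'$ ranges over centers with $|x'-y|\in[r_-,r_+]$. Integrate over $y\in B(z,2t)$. Each $R'$ receives the weight $\mathrm{area}(\partial R'\cap B(z,2t))$, which is $\gtrsim t^{d-1}$ if $\delta(z,R')\le t$. Dividing by $t^{d-1}$ gives (c). □

**Ring thicknesses.** Balls close to $R_0$ are disturbed the most, so they need thicker rings. For a ball $R$ of radius $r$, put
$$\rho(R)=n^{-1/(d+2)}+|r-r_0|,\qquad w(R)=n^{-\eta}(n\rho(R))^{-1/d}.$$
We also write $\rho(r)$ and $w(r)$. The largest thickness is $w_0=w(R_0)=n^{-\alpha-\eta}$. Direct calculation gives
$$n^\eta w_0\le\min\rho,\qquad nw_0^{d+2}\lesssim\min w,\qquad n\!\int w(r)^ddr\lessapprox n^{-d\eta},\qquad\frac{w(r)^2}{w(r')^2}\le1+\frac{|r-r'|}{\rho(r)}.\tag{6}$$
The second inequality is the one that determines $\alpha$.

Extend the training sample by independent *ghost* balls from $Q$ to $R_1,\dots,R_N$, where $N=2^Jn$. Let $S_j=\{0,1,\dots,2^jn\}$. Let $\mathrm{sep}_k$ be the distance from $R_k$ to the nearest other ball among $R_0,\dots,R_N$. Since $N^2n^{-(d+1)}\to0$ and $Nn^{-\alpha(d+1)}\to0$, with probability $1-o(1)$ we have
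$$\mathrm{sep}_k\ge1/n\ \text{ for all }k,\qquad\mathrm{sep}_0\ge n^\eta w_0.\tag{7}$$
We work on this event.

Let $\omega_k$ be the largest number $2^{-i}w(R_k)$, $i\ge0$, that is at most $n^{-\eta}\mathrm{sep}_k$. Then $\omega_k\ge n^{-2}$ and $\omega_0=w_0$. Call $k$ *crowded* if $\omega_k<w(R_k)$. Define matrices with zero diagonal by
$$(M_j)_{ki}=\Gamma_{R_k,j,\omega_k}(R_i)^2\quad(k\ne i),\qquad M=\sum_{j<J}M_j.$$
The entries of $\sum_{s<j}M_s$ are dominated by a kernel that does not depend on the sample:
$$K_j(R,R')=\sum_{s<j}\ \sum_{\omega=2^{-i}w(R)\ge n^{-2},\ i\ge0}\Gamma_{R,s,\omega}(R')^2.$$
Put $K=K_J$ and $\rho_k=\rho(R_k)$.

**Lemma 2.9.** *W.h.p., $\sum_iM_{ki}/\rho_i\le n^{-\eta/2}/\rho_k$ for all $k$.*

*Proof.* We have $\rho_k\le\rho_i+\|R_k-R_i\|$. By Lemma 2.8(a) and (6),
$$M_{ki}\frac{\rho_k}{\rho_i}\lesssim\frac{\omega_k}{\|R_k-R_i\|}+\frac{\omega_k}{\rho_i}\lesssim n^{-\eta}.$$
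So this term is at most $\min\{Cn^{-\eta},K(R_k,R_i)\rho_k/\rho_i\}$. Given $R_k$, these minima are independent for $i\ne0,k$. By Lemma 2.8(b), their total mean is $\lesssim Nw(R_k)^d\rho_k\log n\lessapprox n^{-d\eta}$. Chernoff's inequality bounds the whole sum by $O(n^{-\eta}\log n)$. □

In particular, $(M^s)_{ki}\le\rho_i/\rho_k$ for all $s$. So the closed walks of length at most $J$ at any index have total weight $O(1)$. Every walk is a *path* (a walk without repeated indices) with closed walks inserted. Up to a constant factor, we may therefore replace sums over walks of length at most $J$ by sums over paths. We call this *loop erasure*.

**Repairs.** Repair rings overlap heavily, so we need cancellation among them. The ghost balls provide it, by the symmetrization idea of Vapnik and Chervonenkis [22].

**Lemma 2.10.** *There is a function $f$ that satisfies the hypotheses of Lemma 2.4 and has Lipschitz constant $n^{O(1)}$. For each fixed $z$, w.h.p.,*
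$$f(z)^2\lessapprox1+\sum_{j<J}\sum_k(M_0M_1\cdots M_{j-1})_{0k}\ \phi_{R_k,j,\omega_k}(z)^2.\tag{8}$$

*Proof.* For each $j$-active $k\in S_j$, we construct a function $L_k^j$ with total integral $0$ and with $\int_{R_i}L_k^j=\mathbf 1[i=k]$ for all $i\in S_j$.

First let $j=J$. By (5) and (7), the $n^{-4}$-neighborhoods of the other spheres cover area $O(Nn^{-3/2})=o(1)$ of $\partial R_k$. So we can take $L^J_k$ to be a dipole in $B(o,2q_J)$ of size $O(n^{4d})$. We choose it without reference to the order of $R_1,\dots,R_N$.

For $j<J$, put $\varepsilon_i=1$ on $S_j$ and $\varepsilon_i=-1$ on $S_{j+1}\setminus S_j$. Define
$$L_k^j=\phi_{R_k,j,\omega_k}-\sum_{i\in S_{j+1}\setminus\{k\}}\varepsilon_i\,\Gamma_{R_k,j,\omega_k}(R_i)\,L_i^{j+1}.$$
Only $(j+1)$-active indices have nonzero coefficients. The terms with $i\notin S_j$ have integral $0$ over every ball indexed by $S_j$, so their signs do not affect the required integrals. Take $f=L^0_0$. The Lipschitz bound follows from the recursion.

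Condition on the unordered pairs $\{R_i,R_{i+2^jn}\}$ for $1\le i\le2^jn$, and on all balls outside $S_{j+1}$. This determines the event (7). It also determines the ring and the function $L^{j+1}$ attached to each ball, since these do not depend on the order within $S_{j+1}\setminus\{0\}$. The signs $\varepsilon$ are opposite within each pair, and are independent and uniform across pairs. By Hoeffding's inequality, w.h.p. for all $k$,
$$L_k^j(z)^2\lesssim\phi_{R_k,j,\omega_k}(z)^2+\log n\sum_i(M_j)_{ki}L_i^{j+1}(z)^2.$$
Iterate $J$ times. By Lemma 2.9, the dipoles contribute $\lessapprox n^{8d}\sum_k(M^J)_{0k}\lesssim n^{8d+1-J\eta/2}\le1$. □

We now bound (8), treating uncrowded and crowded endpoints $k$ separately. For any kernel $K'$, put $K'^{[0]}=K'$ and
$$K'^{[m+1]}(R,R')=N\int K'^{[m]}(R,R'')\,K'(R'',R')\,dR''.$$
Also put $F_z(R)=w(R)^{-2}\,\mathbf 1[\delta(z,R)\le w(R)]$.

**Lemma 2.11.** *For $m\le J$, $z\in Z_j$, and all $R,R',r'$:*

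*(a) $\int K^{[m]}(R,B(x',r'))\,dx'\lessapprox w(R)^d$.*

*(b) $w(R)^2K^{[m]}(R,R')\lessapprox w(R')^2$.*

*(c) $w(R)^2N\int K_j^{[m]}(R,R')F_z(R')\,dR'\lessapprox1$.*

*Proof.* Part (a) follows by induction from Lemma 2.8(b) and the third inequality of (6).

For (b) with $m=0$, Lemma 2.8(a) and (6) give
$$\frac{w(R)^2}{w(R')^2}K(R,R')\lessapprox\Big(1+\frac{\|R-R'\|}{\rho(R)}\Big)\min\Big(1,\frac{w(R)}{\|R-R'\|}\Big)\le2.$$
For $m\ge1$, use Lemma 2.8(a) on the last step and part (a) on the others:
$$w(R)^2K^{[m]}(R,R')\lessapprox Nw(R)^{d+2}\int\min\Big(1,\frac{w(r)}{|r-r'|}\Big)dr.$$
By (6), the factor before the integral is $\lesssim w(r')$. Also $w(r)/|r-r'|\le w(r')\big(|r-r'|^{-1}+\rho(r)^{-1}\big)$, so the integral is $\lessapprox w(r')$.

For (c), split by the dyadic size of $w(R')$ and apply Lemma 2.8(c). This gives $\int K_j(R'',R')F_z(R')dR'\lesssim w(R'')^d/\min w$. With part (a) and (6), the left side of (c) is $\lessapprox Nw(R)^{d+2}/\min w\lesssim1$. □

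**Lemma 2.12.** *For each fixed $z$, w.h.p. the uncrowded indices contribute $\lessapprox w_0^{-2}$ to (8).*

*Proof.* Only the value of $j$ with $z\in Z_j$ contributes. The path of length $0$ contributes $O(w_0^{-2})$. By loop erasure, it suffices to show for $1\le s<J$ that
$$Y=\sum_{\text{distinct }i_1,\dots,i_s\ge1}w_0^2\,K_j(R_0,R_{i_1})\cdots K_j(R_{i_{s-1}},R_{i_s})\,F_z(R_{i_s})\lessapprox1.$$

Fix the balls in any subset of the $s$ positions. Integrate the summand over each remaining position against $N\,dQ$. The fixed balls, together with $R_0$, cut the chain into segments. By Lemma 2.11(b), a segment from a fixed $R$ to a fixed $R'$ turns the factor $w(R)^2$ into $w(R')^2$. The final segment is bounded by Lemma 2.11(c), or by $w(R)^2F_z(R)\le1$ if the last ball is fixed. So every such partial integral is at most some $A\lessapprox1$.

Expand $\mathbb EY^p$ and sum over one tuple at a time, conditioning on the balls in the earlier tuples. There are at most $(1+ps)^s$ ways to choose which positions reuse which earlier indices. Each choice contributes at most $A$. Hence $\mathbb EY^p\le((1+ps)^sA)^p$. Take $p=\lceil C\log n\rceil$ and apply Markov's inequality. □

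**Lemma 2.13.** *With probability $1-o(1)$, the crowded indices contribute $O(n^{2\eta}w_0^{-2})$ to (8), for all $z$ at once.*

*Proof.* Let $k$ be crowded, and let $R_i$ be its nearest neighbor. Then $\|R_k-R_i\|<n^\eta w(R_k)$ and $\omega_k>n^{-\eta}\|R_k-R_i\|/2$. By (7), neither index is $0$. By (6), $\rho_i$ and $\rho_k$ are within a factor $2$, and so are $w(R_i)$ and $w(R_k)$.

Let $P_{k,i}$ be the total $K$-weight of the paths from $0$ to $k$ that avoid $i$ and have fewer than $J$ steps. Cut each walk from $0$ to $k$ at its first visit to $\{i,k\}$. By Lemma 2.9, the continuations have total weight $O(1)$. Loop erasure then gives $\sum_{s<J}(M^s)_{0k}\lesssim P_{k,i}+P_{i,k}$.

Each ring at $k$ is $O(1/\omega_k)$. So $w_0^2$ times the crowded contribution is at most a constant times
$$n^{2\eta}w_0^2\sum_{\substack{k,i\ge1\\k\ne i}}P_{k,i}\,\frac{\mathbf 1\big[\|R_k-R_i\|\le2n^\eta w(R_k)\big]}{\|R_k-R_i\|^2}.$$
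The quantity $P_{k,i}$ does not involve $R_i$. The parameter space has dimension $d+1\ge3$, so averaging the fraction over $R_i$ gives $O((n^\eta w(R_k))^{d-1})$. By Lemma 2.11(a) and (6), the expectation of the display is
$$\lessapprox n^{(d+1)\eta}\,n^2w_0^{d+2}\int w(r)^{d-1}dr\lesssim n^{(d+1)\eta}\,n\int w(r)^ddr\lessapprox n^\eta.$$
Apply Markov's inequality. □

Apply Lemmas 2.10, 2.12 and 2.13 on a polynomially fine grid, and use the Lipschitz bound on $f$. With probability $1-o(1)$ we get $\|f\|_\infty\lessapprox n^\eta/w_0=n^{\alpha+2\eta}$. Lemma 2.4 gives $W_n(Q)\ge n^{-\alpha-3\eta}$ for large $n$. Since $\eta$ is arbitrary, the proof of Theorem 2.1 is complete.

## 3 CERTIFICATION ALGORITHM

The constructions of Section 2 are needed only for the analysis. The best interval comes from a classical linear program [11], using arrangement buckets as in the generic learner of [12].

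**Bucket design.** Partition $X$ by membership in $R_0,R_1,\dots,R_n$, keeping every nonempty class, including those of volume zero. For the three query classes there are $O(n^d)$ buckets, and they can be listed in polynomial time for fixed $d$ [2].

**Weight optimization.** Give each bucket $B$ a weight $p_B\ge0$. Minimize and maximize $\sum_{B\subseteq R_0}p_B$ subject to
$$\sum_Bp_B=1,\qquad\sum_{B\subseteq R_i}p_B=s_D(R_i)\quad(1\le i\le n).$$

**Lemma 3.1.** *The two optima are the least and greatest selectivities of $R_0$ over all consistent distributions.*

*Proof.* The bucket masses of a consistent distribution are feasible. Conversely, feasible weights placed on one point per bucket form a consistent distribution. Both maps preserve the objective. □

The dual solutions are functions $g^-\le\mathbf 1_{R_0}\le g^+$ in the span used in Lemma 2.7. They can be checked without access to the data.

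## 4 RELATED WORK

**Learning selectivities.** Hu et al. [12] introduced the learning framework and the three query classes studied here. Agarwal et al. [1] study the complexity of fitting one distribution to query feedback. Wu et al. [23] prove learnability and out-of-distribution bounds for signed measures. Shen et al. [18] prove regret bounds in an online model. These results concern the error of a chosen predictor. They do not bound the spread of all consistent distributions at one query.

**Guaranteed bounds.** Linear programming bounds on the probability of an event go back to Hailperin [11]. In databases, Rowe [17] derives bounds from stored statistics, and Cai et al. [6] give pessimistic bounds for joins. Liang et al. [14] compute result ranges from overlapping predicate constraints. Their interval is the closest in definition to ours. Answering only when all consistent hypotheses agree is the principle of reliable learning [16] and perfect selective classification [9].

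**Recovery from random samples.** Sonnleitner and Ullrich [20] survey worst-case approximation from random information. The closest results to our bound for boxes are those of Marshall [15] and of Dai and Prymak [8]. Marshall recovers bivariate mixed Hölder functions in $L_2$. Dai and Prymak show that $N^{1+\epsilon}$ random points control the uniform norm of hyperbolic-cross polynomials of level $N$. Our functions $G$ have no smoothness or bandwidth restriction, and Lemma 2.3 uses the nonnegativity of $D'$ in its place.

**Techniques.** Lemma 2.2 rests on the nearly linear entropy of distribution functions; see [5]. Averaging over radii to remove the zeros of $b_r$ is standard in discrepancy theory [4]. Inversion was used for spheres through a point by Cormack and Quinto [7]. The moment argument in Lemma 2.12 is an elementary form of the polynomial concentration of Kim and Vu [13].

## 5 CONCLUSIONS AND FUTURE WORK

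We determined the exponent at which random query feedback pins down the selectivity of a new query: $1$ for boxes, $1/d$ for halfspaces, and $\frac{d+1}{d(d+2)}$ for balls. Several questions remain. The bounds match only up to factors $n^{o(1)}$, and we have not tracked the dependence of the constants on $d$. Regular workloads overhang the data domain, so the theorem does not cover query centers confined to $X$ or drawn from the data, as in the experiments of [12]. We also assumed exact feedback. Finally, it would be useful to identify the geometric property that determines the exponent for a general semi-algebraic query class.
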